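# Tangential Convergence and the Exact Order of Quasi-Newton SQP with One Degree of Freedom

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how fast sequential quadratic programming (SQP) with unit steps and BFGS or DFP updates typically converges when the active constraints leave one degree of freedom. For linear constraints the iteration is the secant method, of order $1.618\ldots$. We show that curvature of the constraints changes the r-order to
$$\tau=\Big(\frac{21+\sqrt{57}}{2}\Big)^{1/7}=1.46197\ldots.$$
The exponents of the individual steps approach a cycle of length seven, and the convergence is q-superlinear and tangential. We assume $C^3$ data, a strong solution $x^*$, and a nonzero third derivative of the Lagrangian along the tangent, but no convexity. If updates that violate the curvature condition are skipped, the result holds from $x^*+\epsilon p$ for almost every direction $p$ and positive definite initial matrix, once $\epsilon$ is small enough. With Powell's damping it holds on a nonempty open set of initial data, and for the preceding starts whenever the first five updates are undamped.

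## 1. Introduction

The problem under study is
$$\min_x\ f(x)\quad\text{subject to:}\quad g(x)\le 0, \tag{1.1}$$
with $f:\Re^n\to\Re$ and $g:\Re^n\to\Re^m$. Its Lagrangian is $L(x,\lambda)=f(x)+\lambda^{\mathsf T}g(x)$. Given $x_k$ and a positive definite matrix $B_k$, an SQP method finds the solution $\delta_k$ and the multiplier $\lambda_{k+1}$ of
$$\min_\delta\ \nabla f(x_k)^{\mathsf T}\delta+\tfrac12\delta^{\mathsf T}B_k\delta\quad\text{subject to:}\quad \nabla g(x_k)^{\mathsf T}\delta+g(x_k)\le0. \tag{1.2}$$
We take unit steps throughout, so that
$$x_{k+1}=x_k+\delta_k,\qquad y_k=\nabla_xL(x_{k+1},\lambda_{k+1})-\nabla_xL(x_k,\lambda_{k+1}), \tag{1.3}$$
and $B_{k+1}$ is a secant update based on $(\delta_k,y_k)$.

Boggs, Tolle and Kearsley [BogTK93] show that their merit function for (1.1) eventually accepts unit steps if the convergence is q-superlinear and *tangential*. The second condition means that $|Q_a\delta_k|/|\delta_k|\to0$, where $Q_a$ projects onto the span of the active constraint gradients at the solution. They refer to [BogT89], [BogT94] and to computational experience for the view that superlinearly convergent runs are nearly always tangential.

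This raises a quantitative question. How quickly do the steps turn toward the tangent, and what does the remaining angle cost? When the active constraints are curved, the normal part of the error is comparable to the square of the previous error. Tangential convergence therefore requires the method to be slower than quadratic, and proving it calls for lower bounds on the error.

The classical theory gives upper bounds. Local q-superlinear convergence is known when the Hessian of the Lagrangian is positive definite [Han76], [BogTW82]. Without that assumption, Powell [Pow78b] proved r-superlinear convergence for convergent runs of his damped method [Pow78a]. Other results modify the method, by augmenting the Lagrangian [Tap88] or by updating only a reduced Hessian [NocO85].

Orders of convergence have been studied in related settings. Mannel [Man21] obtained the golden ratio for Broyden's method when all equations but one are affine and the initial matrix is exact on the affine part. For unconstrained problems with exact line searches, Yuan [Yua84] constructed runs with q-order arbitrarily close to one, and Liu, Li and Wen [LiuLW26] showed that the value one is attained. We know of no earlier determination of the order of (1.2)–(1.3) with curved constraints, nor of a proof that tangential convergence is typical in that setting.

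We answer the question when there are $n-1$ active constraints. The normal components of the steps become relatively small, so one might expect to recover the secant method. Instead they determine six steps out of every seven. Under assumptions **A1** and **A2** below, and for the initial data in Theorems 4.1 and 4.2, the r-order is exactly $\tau$ and the q-order is exactly $(141+\sqrt{57})/118=1.2588\ldots$. These numbers do not depend on $n$, on the problem, or on the choice of update in the convex Broyden class.

In §2 we derive a three-term recurrence for the tangential error. In §3 we take logarithms and find an attracting cycle. In §4 we prove that the iteration enters this cycle, and §5 returns to the merit function. Recurrences for the logarithm of the error are a standard tool; see, for example, [BarB88] and, for valuations, [DahV20]. Replacing a sum by its dominant term to obtain a piecewise linear map is the ultradiscretization of [TokTMS96].

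## 2. A Recurrence for the Tangential Error

As in [BogTK93], a *strong solution* is one at which the active gradients are linearly independent and both strict complementarity and the second order sufficient conditions hold.

**A1:** The functions $f$ and $g$ are $C^3$ near a strong solution $(x^*,\lambda^*)$, and the vector $g_a$ of active constraints has $n-1\ge1$ components.

Let $J=\nabla g_a(x^*)^{\mathsf T}$, and let $t$ be a unit vector with $Jt=0$. Let $W$ and $T$ be the second and third derivatives of $L(\cdot,\lambda^*)$ at $x^*$. Define
$$N[u,w]=\tfrac12J^{\mathsf T}(JJ^{\mathsf T})^{-1}g_a''(x^*)[u,w],\qquad \nu=N[t,t],\qquad \gamma=\tfrac12T[t,t,t].$$

**A2:** $\nu\ne0$ and $\gamma\ne0$.

The first condition says that the curve $g_a=0$ has nonzero curvature at $x^*$. The second is the analogue of the usual condition for the secant method to have exactly its classical order.

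We translate so that $x^*=0$. Multiplying $f$ and $B_0$ by the same positive constant does not change the iterates, so we also take $t^{\mathsf T}Wt=1$. We write
$$x_k=\xi_kt+\eta_k\quad(\eta_k\perp t),\qquad E_k=B_k-W,\qquad \mu_k=(\lambda_k-\lambda^*)_a.$$

For a fixed $\phi\in[0,1]$, the update is $B_{k+1}=U(B_k,\delta_k,y_k)$, where
$$U(B,s,y)=(1-\phi)\Big(B-\frac{Bss^{\mathsf T}B}{s^{\mathsf T}Bs}\Big)+\phi\Big(I-\frac{ys^{\mathsf T}}{s^{\mathsf T}y}\Big)B\Big(I-\frac{sy^{\mathsf T}}{s^{\mathsf T}y}\Big)+\frac{yy^{\mathsf T}}{s^{\mathsf T}y}.$$
BFGS is $\phi=0$ and DFP is $\phi=1$. On the set where $B\succ0$ and $s^{\mathsf T}y>0$, the map $U$ is smooth and its values are positive definite. It is unchanged by a common scaling of $s$ and $y$, and it satisfies $U(B,s,y)s=y$ and $U(B,s,Bs)=B$.

We consider two safeguards.

* *Skipping* sets $B_{k+1}=B_k$ when $\delta_k^{\mathsf T}y_k\le0$.
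* *Damping*, which is used in [Pow78a] and [BogTK93], has a parameter $\zeta\in(0,1)$. When $\delta_k^{\mathsf T}y_k<\zeta\delta_k^{\mathsf T}B_k\delta_k$, it moves $y_k$ toward $B_k\delta_k$ until equality holds.

Below, $\mathcal B$ denotes a compact set of positive definite matrices, and all estimates are uniform over $\mathcal B$. The notation $\alpha\asymp\alpha'$ means that $|\alpha/\alpha'|$ lies between two positive constants, and $\alpha\sim\alpha'$ means that $\alpha/\alpha'\to1$. We start with the standard expansions of a single step.

**Proposition 1.** *Assume* **A1**. *Let $B_k\in\mathcal B$ and $x_k\to0$. Then the active set of (1.2) is eventually that of $x^*$, we have $|x_{k+1}|+|\mu_{k+1}|=O(|E_kx_k|+|x_k|^2)$, and*
$$\eta_{k+1}=N[x_k,x_k-2x_{k+1}]+O(|x_k|^3), \tag{2.1}$$
$$J^{\mathsf T}\mu_{k+1}=E_kx_k-B_kx_{k+1}+O(|x_k|^2), \tag{2.2}$$
$$t^{\mathsf T}B_kx_{k+1}=t^{\mathsf T}E_kx_k-\tfrac12T[t,x_k,x_k]+O(|\mu_{k+1}||x_k|)+o(|x_k|^2), \tag{2.3}$$
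$$y_k-W\delta_k=\tfrac12T[x_k+x_{k+1},\delta_k]+\sum_{i\in a}(\mu_{k+1})_i\nabla^2g_i(0)\delta_k+o(|x_k||\delta_k|). \tag{2.4}$$

**Proof:** Consider the linear system
$$\nabla_xL(x_k,\lambda^*)+B_k\delta+\nabla g_a(x_k)\mu=0,\qquad g_a(x_k)+\nabla g_a(x_k)^{\mathsf T}\delta=0.$$
Its matrix has a uniformly bounded inverse, so $(\delta,\mu)=O(|x_k|)$. Hence $\lambda_a^*+\mu>0$, and the remaining linearized constraints hold strictly. The system therefore gives the solution and multiplier of (1.2).

Expanding the second equation gives
$$Jx_{k+1}=\tfrac12g_a''(0)[x_k,x_k-2x_{k+1}]+O(|x_k|^3),$$
which is (2.1). Expanding the first gives (2.2), and its inner product with $t$ gives (2.3). The bound on $|x_{k+1}|+|\mu_{k+1}|$ follows from (2.2) and $Jx_{k+1}=O(|x_k|^2)$. Finally, (2.4) is obtained by integrating $\nabla^2_{xx}L(\cdot,\lambda_{k+1})$ along the step. □

If $t^{\mathsf T}\delta_k\ne0$, the step is parallel to $t+\omega_k$, where
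$$\omega_k=\frac{\eta_{k+1}-\eta_k}{\xi_{k+1}-\xi_k}.$$
If the update is neither skipped nor damped, the secant equation gives
$$R_k:=E_{k+1}(t+\omega_k)=\frac{y_k-W\delta_k}{t^{\mathsf T}\delta_k}. \tag{2.5}$$
By (2.4), $R_k=O(|x_k|)$ when $\omega_k$ is bounded. Using the symmetry of $E_{k+1}$ and substituting $E_{k+1}t=R_k-E_{k+1}\omega_k$ twice, we obtain the identity
$$t^{\mathsf T}E_{k+1}x_{k+1}=R_k^{\mathsf T}(x_{k+1}-\xi_{k+1}\omega_k)+\omega_k^{\mathsf T}E_{k+1}(\xi_{k+1}\omega_k-\eta_{k+1}). \tag{2.6}$$
The last term carries the error in the normal block of $B_{k+1}$ into the next tangential error.

The quantity
$$h_k=|x_k|+\frac{|\eta_k|}{|\xi_k|}+\frac{|x_{k+1}|}{|x_k|}$$
is small when $x_k$ is near the solution, is nearly tangential, and is followed by a much smaller error.

**Proposition 2.** *Assume* **A1**. *Let $B_k\in\mathcal B$ and $h_k\to0$. Then the $k$th update is eventually neither skipped nor damped, $B_{k+1}$ stays in a compact set of positive definite matrices, and*
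$$E_{k+1}t=O(h_k),\qquad B_{k+1}-B_k=O(|E_kt|+h_k),\qquad \eta_{k+1}=(\nu+o(1))\xi_k^2. \tag{2.7}$$
*If also $E_kt\to0$, then $R_k=\frac12\xi_kT[t,t]+o(\xi_k)$ and*
$$(1+o(1))\,\xi_{k+2}=\tfrac12\xi_kT[t,t,x_{k+1}]+\omega_k^{\mathsf T}E_{k+1}(\xi_{k+1}\omega_k-\eta_{k+1})+o(|x_k||x_{k+1}|). \tag{2.8}$$

**Proof:** We have $\omega_k=O(h_k)$, and (2.3) gives $t^{\mathsf T}E_kt=O(h_k)$. Thus $\delta_k^{\mathsf T}B_k\delta_k$ and $\delta_k^{\mathsf T}y_k$ both equal $(1+O(h_k))|\delta_k|^2$, and neither safeguard acts. It follows that
$$B_{k+1}=U(B_k,t,Wt)+O(h_k).$$
This proves the compactness claim and the first estimate in (2.7). Comparison with $U(B_k,t,B_kt)=B_k$ proves the second, and (2.1) proves the third.

If $E_kt\to0$, then $\mu_{k+1}=o(\xi_k)$ by Proposition 1, and (2.4) gives the formula for $R_k$. Equations (2.1) and (2.3) at index $k+1$ give
$$(t^{\mathsf T}B_{k+1}t)\,\xi_{k+2}=t^{\mathsf T}E_{k+1}x_{k+1}+O(|x_{k+1}|^2).$$
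Substituting (2.6) yields (2.8). □

Two consecutive steps of this kind give a scalar recurrence.

**Proposition 3.** *Assume* **A1**. *Let $B_{k-1}\in\mathcal B$ and $h_{k-1}+h_k\to0$, and set $K_k=\nu^{\mathsf T}E_k\nu$. Then*
$$B_{k+1}-B_k=O(h_{k-1}+h_k),\qquad \omega_k=(\nu+o(1))\,\xi_{k-1}^2/\xi_k, \tag{2.9}$$
*and*
$$\xi_{k+2}=(\gamma+o(1))\,\xi_k\xi_{k+1}+(K_k+o(1))\frac{\xi_{k-1}^4\xi_{k+1}}{\xi_k^2}-(K_k+o(1))\,\xi_{k-1}^2\xi_k. \tag{2.10}$$

**Proof:** Apply Proposition 2 at $k-1$ and at $k$. This gives $E_kt=O(h_{k-1})$, the estimates (2.9), and (2.8). In (2.8), substitute the expressions for $\omega_k$ and $\eta_{k+1}$. The middle term produces the last two terms of (2.10). The other terms equal $(\gamma+o(1))\xi_k\xi_{k+1}+O(|\xi_k|^3)$, and $\xi_k^3=o(\xi_{k-1}^2\xi_k)$. □

The first term of (2.10) is the error formula of the secant method. The other two come from the curvature of the constraints.

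## 3. A Cycle of Length Seven

Put $a_k=-\log|\xi_k|$. If $K_k$ stays away from zero and one term of (2.10) dominates, then $a_{k+2}$ is close to $F(a_{k-1},a_k,a_{k+1})$, where
$$F(\alpha_1,\alpha_2,\alpha_3)=\min\{\alpha_2+\alpha_3,\ \ 4\alpha_1-2\alpha_2+\alpha_3,\ \ 2\alpha_1+\alpha_2\}.$$

Start from a triple $(v,w,v+w)$ with $w>0$ and $2/3<v/w<3/4$. Table 1 lists the three forms at seven successive steps. In every row the boxed entry is strictly smaller than the other two.

| triple | first form | second form | third form |
|---|---|---|---|
| $v,\ w,\ v+w$ | $v+2w$ | $5v-w$ | $\boxed{2v+w}$ |
| $w,\ v+w,\ 2v+w$ | $3v+2w$ | $\boxed{3w}$ | $v+3w$ |
| $v+w,\ 2v+w,\ 3w$ | $2v+4w$ | $\boxed{5w}$ | $4v+3w$ |
| $2v+w,\ 3w,\ 5w$ | $8w$ | $8v+3w$ | $\boxed{4v+5w}$ |
| $3w,\ 5w,\ 4v+5w$ | $4v+10w$ | $\boxed{4v+7w}$ | $11w$ |
| $5w,\ 4v+5w,\ 4v+7w$ | $8v+12w$ | $\boxed{17w-4v}$ | $4v+15w$ |
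| $4v+5w,\ 4v+7w,\ 17w-4v$ | $\boxed{24w}$ | $4v+23w$ | $12v+17w$ |

*Table 1. Seven steps of the piecewise linear recurrence.*

The next triple is $(4v+7w,\ 17w-4v,\ 24w)$, which has the same shape as the first. The ratio $v/w$ has been transformed by
$$M(\varrho)=\frac{7+4\varrho}{17-4\varrho}.$$
This map sends $[2/3,3/4]$ onto $[29/43,5/7]\subset(2/3,3/4)$, and its derivative there is at most $96/196<1/2$. Its fixed point in this interval is
$$\rho=\frac{13-\sqrt{57}}8,\qquad\text{and}\qquad 17-4\rho=\frac{21+\sqrt{57}}2=\tau^7.$$

We now name the behavior to be established. Let $\ell_k=-\log|x_k-x^*|$. A run is *seven-periodic* if $x_k\to x^*$ without terminating, $B_k$ has a positive definite limit, and the following hold.

1. $\ell_k\asymp\tau^k$ for large $k$.

2. The sequence $\ell_{k+1}/\ell_k$ approaches the cycle
$$\frac1\rho,\quad 1+\rho,\quad \frac{1+2\rho}{1+\rho},\quad \frac3{1+2\rho},\quad \frac53,\quad \frac{5+4\rho}5,\quad \frac{7+4\rho}{5+4\rho}, \tag{3.1}$$
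whose values are approximately $1.468,\ 1.681,\ 1.405,\ 1.270,\ 1.667,\ 1.545,\ 1.259$.

3. $|Q_a\delta_k|/|\delta_k|\sim|\nu|\,|x_{k-1}-x^*|^2/|x_k-x^*|$.

Such a run has r-order $\lim\ell_k^{1/k}=\tau$ and q-order $\liminf\ell_{k+1}/\ell_k=(141+\sqrt{57})/118$. In particular it converges q-superlinearly. Since $2/(1+\rho)-1>0.18$, it also converges tangentially, with
$$|Q_a\delta_k|/|\delta_k|=O(|x_k-x^*|^{0.18}).$$

The next proposition shows that a run which once comes close to the first row of Table 1 follows the table from then on.

**Proposition 4.** *Assume* **A1** *and* **A2**. *Fix $\mathcal B$, a matrix $\bar B\succ0$ with $\nu^{\mathsf T}(\bar B-W)\nu\ne0$, and a compact interval $\mathcal I\subset(2/3,3/4)$. There is a $\beta>0$ such that a run, under either safeguard, is seven-periodic if for some $j$*
$$\begin{gathered}B_j\in\mathcal B,\qquad |B_{j+1}-\bar B|<\beta,\qquad |x_j|<\beta,\qquad |\eta_j|<\beta|\xi_j|,\\ a_j/a_{j+1}\in\mathcal I,\qquad |a_{j+2}-a_{j+1}-a_j|<\beta a_j.\end{gathered} \tag{3.2}$$

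**Proof:** Enlarge $\mathcal I$ within $(2/3,3/4)$ so that its interior contains $[29/43,5/7]$. Let $\mathcal B'$ be a closed ball about $\bar B$ on which $B\succ0$ and $\nu^{\mathsf T}(B-W)\nu\ne0$.

The triples of Table 1 with $w=1$ and $v\in\mathcal I$ form a compact set, and their consecutive entries have ratios in $[1.2,1.75]$. This set therefore has a conical neighborhood $\mathcal C$ in which those ratios lie in $[1.1,1.9]$ and the least form is below the other two by at least a fixed positive multiple of $\alpha_3$.

Call an index $k>j$ *good* if $B_i\in\mathcal B'$ and $(a_{i-1},a_i,a_{i+1})\in\mathcal C$ for $j<i\le k$. For small $\beta$, the index $j+1$ is good.

Suppose $k$ is good. Starting from $|\eta_j|<\beta|\xi_j|$ and using (2.1), induction on $i$ gives
$$|x_i|\le2|\xi_i|,\qquad \frac{|\eta_i|}{|\xi_i|}+\frac{|x_i|}{|x_{i-1}|}=O(e^{-a_{i-1}/10})\qquad(j<i\le k+1).$$
Since $a_i\ge1.1^{\,i-j}\log(1/\beta)$, the sum $h_j+\dots+h_k$ tends to zero with $\beta$, uniformly in $k$. We may thus apply Proposition 3, with the compact set $\mathcal B\cup\mathcal B'$, at each index from $j+1$ to $k$. Summing the first estimate in (2.9) gives $B_{k+1}\in\mathcal B'$.

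The three coefficients in (2.10) are now bounded and bounded away from zero. By the choice of $\mathcal C$, one of the three terms is at least twice the sum of the other two in absolute value. Hence
$$a_{k+2}=F(a_{k-1},a_k,a_{k+1})+O(1), \tag{3.3}$$
with a constant independent of $k$ and of small $\beta$.

The function $F$ is Lipschitz. Applying (3.3) repeatedly, we find that the seven triples beginning with $(a_j,a_{j+1},a_{j+2})$ differ by $O(\beta a_j+1)$ from those of Table 1 with $(v,w)=(a_j,a_{j+1})$. For small $\beta$ they lie in $\mathcal C$ and select the same forms as the table. Consequently
$$\frac{a_{j+7}}{a_{j+8}}=M\Big(\frac{a_j}{a_{j+1}}\Big)+O\Big(\beta+\frac1{a_j}\Big)\in\mathcal I,\qquad a_{j+9}=a_{j+7}+a_{j+8}+O(1).$$
The same argument applies to every later block of seven steps, with deviations $O(1)$ from the table. Thus every index $k>j$ is good. In particular $\sum h_k<\infty$, so $x_k\to0$ and $B_k$ converges in $\mathcal B'$.

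Set $w_l=a_{j+7l+1}$ and $\rho_l=a_{j+7l}/w_l$. For $l\ge1$ we have
$$\rho_{l+1}=M(\rho_l)+O(1/w_l),\qquad w_{l+1}/w_l=17-4\rho_l+O(1/w_l).$$
The second relation gives $w_{l+1}\ge13w_l$, and the first then gives $\rho_l-\rho=O(2^{-l})$. Hence $w_l/\tau^{7l}$ has a positive limit. Since $\ell_k-a_k\to0$, properties 1 and 2 follow from Table 1. Property 3 follows from (2.9). □

## 4. The Order of Convergence

It remains to show that ordinary starting data lead to (3.2). The initial matrix need not be close to $W$, and $W$ may be indefinite.

**Theorem 4.1.** *Assume* **A1** *and* **A2**, *and use unit steps with the skipping safeguard. There is a nonzero polynomial $\Pi(p,B)$ on $\Re^n\times\{\text{symmetric matrices}\}$ with the following property. If $B_0\succ0$ and $\Pi(p,B_0)\ne0$, then the run from $(x^*+\epsilon p,B_0)$ is seven-periodic for all sufficiently small $\epsilon>0$.*

*In particular, if $p$ and $B_0\succ0$ have a joint probability density, the probability of a seven-periodic run tends to one as $\epsilon\to0$.*

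**Proof:** We follow the first iterations as $\epsilon\to0$, assuming that certain leading coefficients are nonzero. We then show that these coefficients are nonzero rational functions of $(p,B_0)$. Bars denote limits, $\bar E_k=\bar B_k-W$, and $\bar U(B,s)=U(B,s,Ws)$.

*The first four steps.* By Proposition 1,
$$x_1=\epsilon c_1t+O(\epsilon^2),\qquad c_1=\frac{t^{\mathsf T}E_0p}{t^{\mathsf T}B_0t}.$$
Put $s=c_1t-p$, and assume $c_1\ne0$ and $s^{\mathsf T}Ws\ne0$. Then $B_1$ tends to $\bar B_1=\bar U(B_0,s)$ if $s^{\mathsf T}Ws>0$, and to $\bar B_1=B_0$ otherwise.

Let $b=t^{\mathsf T}\bar B_1t$ and $r=1-1/b$, and assume $r\ne0$. Note that $r<1$. Proposition 1 gives
$$\xi_2\sim r\xi_1,\qquad \eta_2=(1-2r)\nu\xi_1^2+o(\epsilon^2),\qquad J^{\mathsf T}\mu_2=\xi_1(\bar B_1t/b-Wt)+o(\epsilon).$$
Thus $\omega_1=O(\epsilon)$ and $B_2\to\bar B_2=\bar U(\bar B_1,t)$. By (2.4) and (2.5), $R_1=O(\epsilon)$ and
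$$t^{\mathsf T}R_1=\gamma(\xi_1+\xi_2)+2\nu^{\mathsf T}J^{\mathsf T}\mu_2+o(\epsilon).$$

From now on we measure sizes by $\theta=\xi_2\asymp\epsilon$. Since $E_2x_2=O(\theta^2)$, both $x_3$ and $\mu_3$ are $O(\theta^2)$. Identity (2.6) gives $t^{\mathsf T}E_2x_2=\theta\,t^{\mathsf T}R_1+O(\theta^3)$. Using (2.1) and (2.3), we obtain $x_3=\theta^2(e+o(1))$, where
$$e=c_3t+\nu,\qquad c_3=\frac{\gamma+2\nu^{\mathsf T}(\bar B_1t/b-Wt)}r-t^{\mathsf T}W\nu.$$

Both parts of Proposition 2 apply at $k=2$. We have $B_3\to\bar B_2$ and $\omega_2=\theta(\chi\nu+o(1))$, with $\chi=(1-2r-r^2)/r^2$. Equations (2.8) and (2.1) give
$$\xi_4=(c_4+o(1))\theta^3,\qquad \eta_4=(\nu'+o(1))\theta^4,$$
where
$$c_4=\tfrac12T[t,t,e]-\chi K,\qquad K=\nu^{\mathsf T}\bar E_2\nu,\qquad \nu'=N[e,e].$$
Assume $c_4\ne0$ and $e^{\mathsf T}We\ne0$. The step $\delta_3$ is asymptotically parallel to $e$, so the sign of $e^{\mathsf T}We$ decides whether the next update is made.

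*Case 1: $e^{\mathsf T}We>0$.* Here $B_4\to\bar B_4=\bar U(\bar B_2,e)$. Define
$$r'=1-1/(t^{\mathsf T}\bar B_4t),\qquad \bar B_5=\bar U(\bar B_4,t),$$
and assume that $r'$, $\nu^{\mathsf T}\bar E_5\nu$ and $\nu'^{\mathsf T}\bar E_5\nu'$ are nonzero. Proposition 1 gives
$$\xi_5\sim r'c_4\theta^3,\qquad \eta_5=O(\theta^6),\qquad \omega_4=\frac{\theta(\nu'+o(1))}{(1-r')c_4},\qquad B_5\to\bar B_5.$$
Since $R_4=O(\theta^3)$, identity (2.6) gives
$$t^{\mathsf T}E_5x_5=\xi_5\,\omega_4^{\mathsf T}E_5\omega_4+O(\theta^6).$$
Hence $\xi_6\asymp\theta^5$, while $\eta_6=O(\theta^6)$ and $\omega_5=O(\theta^3)$. Equation (2.8) at $k=5$ now gives $\xi_7\sim\gamma\xi_5\xi_6\asymp\theta^8$.

Proposition 3 applies successively at $k=6,7,8$, with $B_k\to\bar B_5$. At each step a single term of (2.10) dominates. The exponents of $\theta$ in $\xi_5,\dots,\xi_{10}$ are
$$3,\ 5,\ 8,\ 10,\ 14,\ 24.$$
For small $\epsilon$, condition (3.2) therefore holds with $j=8$, $\bar B=\bar B_5$, and an interval $\mathcal I$ about $5/7$.

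*Case 2: $e^{\mathsf T}We<0$.* Here $B_4=B_3$. The formula for $R_2$ in Proposition 2, together with $\omega_2=O(\theta)$, gives
$$E_4t=O(\theta),\qquad t^{\mathsf T}E_4t=R_2^{\mathsf T}(t-\omega_2)+\omega_2^{\mathsf T}E_3\omega_2\sim\gamma\theta.$$
Hence $\xi_5\sim c_5\theta^4$ with $c_5=\gamma c_4$. Also $\eta_5=O(\theta^6)$ and $\omega_4=\theta(\nu'+o(1))/c_4$.

Put $K'=\nu'^{\mathsf T}\bar E_2\nu'$, and assume $KK'\ne0$. Equation (2.8) at $k=4$ gives $\xi_6\sim c_6\theta^6$, with $c_6=\gamma K'/c_4$.

Proposition 3 now applies, with $B_k\to\bar B_2$. At $k=5$ all three terms of (2.10) have the same order, and at $k=6$ the last two have the same order. We obtain $\xi_7\sim c_7\theta^{10}$ and $\xi_8\sim c_8\theta^{14}$, provided that
$$c_7=\gamma^3K'+\frac{KK'c_4}{\gamma}-\gamma Kc_4^3,\qquad c_8=\frac{Kc_5^2}{c_6^2}\,(c_5^2c_7-c_6^3)$$
are nonzero. In each of the next six steps a single term dominates. The exponents in $\xi_6,\dots,\xi_{14}$ are
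$$6,\ 10,\ 14,\ 18,\ 30,\ 46,\ 58,\ 86,\ 144.$$
Thus (3.2) holds for small $\epsilon$, with $j=12$, $\bar B=\bar B_2$, and an interval $\mathcal I$ about $29/43$.

*The coefficients are generically nonzero.* We have assumed the nonvanishing of
$$c_1,\ \ s^{\mathsf T}Ws;\qquad r,\ \ c_4,\ \ e^{\mathsf T}We,\ \ r',\ \ \nu^{\mathsf T}\bar E_5\nu,\ \ \nu'^{\mathsf T}\bar E_5\nu',\ \ K,\ \ K',\ \ c_7,\ \ c_8. \tag{4.1}$$
For each of the two formulas for $\bar B_1$, these are rational functions of $(p,B_0)$. It suffices to find, for each function, one point where it is defined and nonzero. That point need not satisfy any definiteness or sign condition.

For the first two functions, take $p=t$ and $t^{\mathsf T}B_0t=2$. The others depend only on $\bar B_1$.

Let $\nu_0=\nu-(t^{\mathsf T}W\nu)t$, which is independent of $t$ and satisfies $t^{\mathsf T}W\nu_0=0$. Fix $\kappa\ge2|\gamma|$ with $\kappa^2+\nu_0^{\mathsf T}W\nu_0\ne0$. Choose $u$ with $u^{\mathsf T}t=1$ and $u^{\mathsf T}\nu_0=\kappa$, and take
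$$B_0=W+\sigma uu^{\mathsf T},\qquad p=\nu_0-\kappa t.$$
Then $s=-p$, $B_0s=Ws$ and $s^{\mathsf T}Ws\ne0$. Both formulas therefore give $\bar B_1=B_0$.

A rank-one error stays of rank at most one under the update. More precisely, if $B=W+\sigma uu^{\mathsf T}$, then
$$\bar U(B,s)-W=\sigma\Big(\phi+(1-\phi)\frac{s^{\mathsf T}Ws}{s^{\mathsf T}Bs}\Big)\hat u\hat u^{\mathsf T},\qquad \hat u=u-\frac{s^{\mathsf T}u}{s^{\mathsf T}Ws}Ws. \tag{4.2}$$
Indeed, both sides annihilate $s$, and their quadratic forms agree on the vectors orthogonal to $Ws$.

Let $\sigma\to0$. By (4.2), $\bar E_2=\sigma_2u_2u_2^{\mathsf T}$, with $\sigma_2\sim\sigma$ and $u_2=u-Wt$. Note that $u_2^{\mathsf T}t=0$ and $u_2^{\mathsf T}\nu=\kappa$. The definitions give
$$r\sim\sigma,\qquad c_3\sim\gamma/\sigma,\qquad e^{\mathsf T}We\sim c_3^2,\qquad \nu'/c_3^2\to\nu,$$
$$K\sim\kappa^2\sigma,\qquad K'\sim\kappa^2\gamma^4\sigma^{-3},\qquad c_4\sim(\gamma^2-\kappa^2)/\sigma.$$
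It follows that $c_7\sim K'(\gamma^4+\kappa^2\gamma^2-\kappa^4)/\gamma$, which is nonzero. Moreover $c_5^2c_7\asymp\sigma^{-5}$ and $c_6^3\asymp\sigma^{-6}$, so $c_8\ne0$.

Two more applications of (4.2) give $\bar E_i=\sigma_iu_iu_i^{\mathsf T}$ for $i=4,5$, with $\sigma_i\sim\sigma$ and
$$u_4=u_2-\frac{\kappa\,We}{e^{\mathsf T}We},\qquad u_5=u_4-(t^{\mathsf T}u_4)Wt.$$
Since $t^{\mathsf T}u_4\sim-\kappa/c_3$, we have $r'\ne0$. Since $u_5\to u_2$, we have $\nu^{\mathsf T}\bar E_5\nu\sim K$ and $\nu'^{\mathsf T}\bar E_5\nu'\sim K'$.

No function in (4.1) is therefore identically zero. Let $\Pi$ be the product of their numerators and denominators, for both formulas for $\bar B_1$. Proposition 4 proves the first assertion. The second follows by dominated convergence, since the zero set of $\Pi$ has measure zero. □

The damped update, which is the one implemented in [BogTK93], has the same order for the following starting data.

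**Theorem 4.2.** *Assume* **A1** *and* **A2**, *and use unit steps with the damping safeguard.*

(i) *Let $B_0\succ0$ and $\Pi(p,B_0)\ne0$. For all sufficiently small $\epsilon$, the run from $(x^*+\epsilon p,B_0)$ is seven-periodic if its first five updates are undamped.*

(ii) *If in addition $\zeta B_0\prec W$, those five updates are undamped for all sufficiently small $\epsilon$.*

(iii) *Whether or not $W$ is positive definite, there is a nonempty open set of pairs $(x_0,B_0)$ that give seven-periodic runs, with $x_0$ in any prescribed neighborhood of $x^*$.*

**Proof:** (i) If updates $0,\dots,4$ are undamped, the run follows Case 1 of the preceding proof. Proposition 2 excludes damping in the remaining steps of that case, and Proposition 4 holds for either safeguard.

(ii) Suppose $0\prec\zeta B\prec W$. Write a nonzero vector as $w=w_0+cs$, with $w_0^{\mathsf T}Ws=0$. Then
$$w^{\mathsf T}\bar U(B,s)w\le w_0^{\mathsf T}Bw_0+c^2s^{\mathsf T}Ws<w^{\mathsf T}Ww/\zeta.$$
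Thus all the limiting matrices of Case 1 satisfy $\zeta\bar B_k\prec W$. Each of the five damping tests is therefore passed for small $\epsilon$.

(iii) Choose $c>0$ so large that $\bar B=W+cQ_a\succ0$. Then $\nu^{\mathsf T}(\bar B-W)\nu=c|\nu|^2\ne0$. Take
$$x_0=\epsilon^5t,\qquad B_0=\bar B+\epsilon^2tt^{\mathsf T}.$$
Proposition 1 gives $\xi_1\sim\epsilon^7$ and $\eta_1=O(\epsilon^{10})$, so $\omega_0=O(\epsilon^5)$. Proposition 2 gives $B_1\to\bar B$ and $\xi_2\sim\gamma\epsilon^{12}$. Let $\mathcal B$ be a small ball about $\bar B$, and let $\mathcal I$ be a small interval about $5/7$. For small $\epsilon$, condition (3.2) holds at $j=0$, and by continuity it holds for all nearby $(x_0,B_0)$. □

## 5. The Merit Function and Further Observations

The merit function of [BogTK93] is
$$\psi_d(x,z)=f(x)+\bar\lambda^{\mathsf T}\bar c+\frac1d\,\bar c^{\mathsf T}\bar A^{-1}\bar c,$$
where $\bar c=g(x)+z$, $\bar A=\nabla g^{\mathsf T}\nabla g+\operatorname{diag}(z)$, and $\bar\lambda=-\bar A^{-1}\nabla g^{\mathsf T}\nabla f$. Its approximate version $\psi_d^k$ holds $\bar A$ and $\bar\lambda$ at their values at $(x_k,z_k)$. A unit step produces the slack vector $z_{k+1}=-g(x_k)-\nabla g(x_k)^{\mathsf T}\delta_k$.

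Seven-periodic runs have the convergence properties assumed in Proposition 7 of that paper. For these runs its restriction to small $d$ is unnecessary.

**Proposition 5.** *Assume* **A1** *and* **A2**, *and let $d>0$ be arbitrary. Along a seven-periodic run, the unit step decreases $\psi_d$, $\psi_d^k$ and $|\bar c|$ for all large $k$.*

**Proof:** By Taylor's theorem and **A2**, the vector $\bar c_k=g(x_k)+z_k$ satisfies $|\bar c_k|\asymp\xi_{k-1}^2=o(|\xi_k|)$. In particular $|\bar c_k|$ eventually decreases, and $z_k+g(x^*)=O(|\xi_k|)$.

At $(x^*,-g(x^*))$ the matrix $\bar A$ is nonsingular and $\bar\lambda=\lambda^*$. Hence $\bar\lambda(x_k,z_k)=\lambda^*+O(|\xi_k|)$. The active components of $z_k$ vanish for large $k$, so $z_k^{\mathsf T}\lambda^*=0$. For $i=k$ and $i=k+1$ we therefore have
$$\psi_d^k(x_i,z_i)=L(x_i,\lambda^*)+O(|\xi_k||\bar c_i|+|\bar c_i|^2)=f(x^*)+\tfrac12\xi_i^2+o(\xi_k^2).$$
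Since $\xi_{k+1}=o(\xi_k)$ and $\psi_d(x_k,z_k)=\psi_d^k(x_k,z_k)$, both merit functions decrease. □

We close with four observations.

1. The order is discontinuous in the curvature. With affine active constraints and $\gamma\ne0$ it is the golden ratio, while for the runs above it is $\tau$, however small $\nu$ may be. Asymptotically this costs about 27% more iterations.

2. One period multiplies the number of correct digits by about $14.27$. Double precision leaves room for at most about one period, which may explain why the cycle seems not to have been reported.

3. Steady convergence is unstable in the piecewise linear recurrence. Its only geometric solution with ratio in $(1,2)$ uses the second form throughout, and the ratio is the real root $1.478\ldots$ of $\varrho^3-\varrho^2+2\varrho-4$. The two complex roots have the larger modulus $1.645\ldots$.

4. The threshold for $\epsilon$ in Theorem 4.1 depends on $(p,B_0)$, and we have not proved that the exceptional starts in a fixed neighborhood have measure zero. Assumption **A2** excludes problems with a quadratic Lagrangian. Whether tangential convergence is typical for those problems, or with several degrees of freedom, is not decided here.
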